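# Representation of the graphoid closure of admissible lattices of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paz, Geva and Studený proved that the graphoid closure of a nest of undirected graphs has a representation of polynomial size with a polynomial membership test. They asked whether lattices of graphs can be treated likewise. We consider families of graphs whose vertex sets are closed under union and intersection, and in which a smaller vertex set carries a subgraph.

We extend their theorem to all such lattices that satisfy a local clique condition, called admissibility, which is vacuous for nests. The representation is an enlarged kind of annotation. It is built and queried in time polynomial in the numbers of vertices and graphs. Under a stronger form of the condition, the lattice may be exponentially large and given by an oracle, and the time is polynomial in the number of vertices alone. Without any such condition, membership is PSPACE-hard already for lattices of four graphs.

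**Keywords:** irrelevance relation, graphoid, lattice of graphs, membership algorithm, annotation algorithm

## 1. Introduction

### 1.1. Motivation

Knowledge about irrelevance often comes as several undirected graphs, each describing a different set of variables. Together the graphs imply statements which none of them displays. These consequences may be exponentially many, so one wants a compact structure from which any one of them can be read off.

Paz, Geva and Studený [6, Theorem 5.2] found such a structure for a *nest*, a sequence of graphs each of which is a subgraph of the next. A nest arranges groups of variables in a linear order. When the groups are only partially ordered one obtains a lattice of graphs, and the first open problem of [6] asks about this case. We prove three results.

- The closure of an *admissible* lattice (Definition 3.1) can be represented and queried in time polynomial in the size of the lattice (Theorem 5.1). All nests are admissible.
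- For a *strongly admissible* lattice, given by its order and an oracle for its graphs, membership can be tested in time polynomial in the number of vertices (Theorem 5.2).
- For unrestricted lattices of four graphs, membership is PSPACE-hard (Theorem 6.1).

All three concern derivability by the graphoid axioms. No claim of probabilistic completeness is made.

### 1.2. Organization

Section 2 collects prerequisites and earlier work. Section 3 describes the two algorithms and gives examples. Their proofs occupy Sections 4 and 5, which end with the positive results. Section 6 discusses the scope of these results and states the hardness theorem, whose proof is deferred to Section 7.

## 2. Background

### 2.1. Graphoids

Let $V$ be a finite set, and let juxtaposition denote union. A *graphoid* [8] is a set $I$ of triplets $(X,Z,Y)$ of disjoint subsets of $V$ which contains all $(\emptyset,Z,Y)$ and satisfies:

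- Symmetry: $I(X,Z,Y)\Rightarrow I(Y,Z,X)$.
- Decomposition: $I(X,Z,YW)\Rightarrow I(X,Z,Y)$.
- Weak Union: $I(X,Z,YW)\Rightarrow I(X,ZY,W)$.
- Contraction: $I(X,ZY,W)\wedge I(X,Z,Y)\Rightarrow I(X,Z,YW)$.
- Intersection: $I(X,ZY,W)\wedge I(X,ZW,Y)\Rightarrow I(X,Z,YW)$.

Graphs are simple and undirected, and $\subseteq$ between graphs means "subgraph". A *pair* is a two-element set of vertices. The *neighbours* of a set are the vertices outside it that are adjacent to one of its members.

For a graph $J$, let $I(J)$ be the set of triplets over its vertices in which $Z$ separates $X$ from $Y$. The *restriction* $J^T$ is the graph over $T$ joining two vertices when $J$ has a path between them with no interior vertex in $T$.

### 2.2. Representation by Families of Graphs

A *family* $H$ assigns a graph $H_T$ over $T$ to every $T\subseteq V$. Let $M(H)$ consist of the triplets $(X,Z,Y)$ such that $H_{XYZ}$ has no edge between $X$ and $Y$.

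Call $H$ *consistent* if, whenever $u,w\in T$ are distinct and non-adjacent in $H_T$, the vertex $u$ has the same neighbours in $H_T$ and $H_{T\setminus w}$. Iterating gives the following rule.

**(C)** If $W\subseteq T$ and $u\in T\setminus W$ has no $H_T$-neighbour in $W$, then $u$ has the same neighbours in $H_T$ and $H_{T\setminus W}$.

The next claim is a familiar reformulation of the axioms.

**Claim 2.1.**

(i) If $H$ is consistent, then $M(H)$ is a graphoid.

(ii) Every graphoid equals $M(H)$ for a consistent $H$.

(iii) If $H$ is consistent and $J$ is a graph over $T$, then $I(J)\subseteq M(H)$ if and only if $H_T\subseteq J$.

*Proof.* (i) Symmetry, Weak Union and Intersection each concern one graph and are immediate. In Decomposition and Contraction, $X$ has no neighbour in $W$ in $H_{XYZW}$, so (C) applies.

(ii) Omit $uv$ from $H_T$ exactly when $(u,T\setminus uv,v)$ is in the graphoid. By Weak Union and Intersection, the graphoid equals $M(H)$. Suppose that $(u,Zv,w)$ holds. Then $(u,Zw,v)$ implies $(u,Z,v)$ by Intersection and Decomposition, and the converse follows by Contraction and Weak Union. This is consistency.

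(iii) Necessity is clear. Conversely, let $Z$ separate $X$ from $Y$ in $J$. Partition $T\setminus Z$ into sets $X'\supseteq X$ and $Y'\supseteq Y$ with no edge of $J$ between them. Then $(X',Z,Y')\in M(H)$, and Decomposition and Symmetry finish the proof. □

**Observation 2.1.** For each $T\subseteq V$ let $J(T)$ be a graph over a set $U(T)\supseteq T$. Suppose that for each $w\in T$ either $J(T\setminus w)=J(T)$, or both of the following hold:

- $U(T\setminus w)=U(T)\setminus W$, where $w\in W$ and $W$ is connected in $J(T)$;
- the two graphs agree on all pairs in $U(T\setminus w)$, except possibly pairs of $J(T)$-neighbours of $W$.

Then $H_T=J(T)^T$ is consistent. Moreover, $(X,Z,Y)\in M(H)$ if and only if $Z$ separates $X$ from $Y$ in $J(XYZ)$.

*Proof.* In the first alternative put $W=\{w\}$. In both, $W\cap T=\{w\}$. Let $u$ be non-adjacent to $w$ in $H_T$, and let $\Gamma$ be the component of $u$ after deleting $T\setminus u$ from $J(T)$. The neighbours of $u$ in $H_T$ are the neighbours of $\Gamma$ in $J(T)$.

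Since $W$ is connected, $\Gamma$ contains neither a vertex nor a neighbour of $W$. Hence the edges meeting $\Gamma$ are the same in $J(T)$ and $J(T\setminus w)$, which proves consistency. The last assertion follows from the definition of restriction. □

### 2.3. Earlier Work

Families of undirected graphs were studied by Paz [5], and closures of two graphs by Paz and Schulhoff [7]; we know these reports through [11]. Shachter [11] gave a complete graphical calculus, of exponential complexity, for the axioms other than Intersection.

The closest work is [6]. From it we take the idea of an *element*, a pair which becomes unlinked once a specified range of vertices is removed. We also take its division of the task into an annotation algorithm and a membership algorithm. Our pruning step generalizes its Step A1. Our proofs do not use its main theorem.

Testing separation in a graph built on a closure of $XYZ$ is the pattern of the moralization and augmentation criteria [2, 4, 10]. Our clusters resemble Richardson's heads [9]. Andersson and Perlman [1] also index a model by a lattice of sets, but require any two members to be independent given their intersection. We do not assume this.

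## 3. Annotated Lattices

### 3.1. Definitions and Notation

Let $\mathcal L$ be a collection of subsets of $V$ which contains $\emptyset$ and $V$ and is closed under union and intersection. A *lattice of graphs* $F$ consists of a graph $F_A$ over each $A\in\mathcal L$, with $F_B\subseteq F_A$ whenever $B\subseteq A$. The graph over $\emptyset$ is left out when we list or count graphs. Let $gr(F)$ be the least graphoid containing every $I(F_A)$.

Let ${\downarrow}T$ be the least member of $\mathcal L$ containing $T$. Write $x\preceq y$ if $x\in{\downarrow}y$, and $x\prec y$ if also $y\not\preceq x$. The members of $\mathcal L$ are exactly the downward closed sets of this quasi-order. Its equivalence classes are called *blocks*, and we extend $\preceq$ and $\prec$ to non-empty subsets of blocks. The maximal blocks contained in $A\in\mathcal L$ are the *top blocks* of $A$. Every top block of ${\downarrow}T$ meets $T$.

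A *cap* of $F_A$ is a connected component $Q$ of the subgraph induced on one top block of $A$. Its set of neighbours in $F_A$ is denoted by $N_A(Q)$. Each neighbour is either strictly below $Q$ or incomparable with it. Neighbours of the second kind are *lateral*.

**Definition 3.1.** A lattice $F$ is *admissible* if, in every $F_A$, the lateral neighbours of each cap are pairwise adjacent. It is *strongly admissible* if each lateral neighbour of a cap is adjacent to all other neighbours of that cap.

In a nest, only the first of several graphs with the same vertex set contributes to the closure. After the others are dropped, the nest is a lattice without lateral neighbours. It is therefore strongly admissible.

In the following definitions $F$ is admissible.

**Definition 3.2.** A *cluster* with *base* $A\neq\emptyset$ is a set of pairwise adjacent caps of $F_A$, one from each top block of $A$. Its *cells* are the couples $(Q,N_A(Q))$ for its caps $Q$. The *support* of a cell $(Q,N)$ is $Q\cup N$.

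A cluster and its cells are *present* in $U\subseteq V$ if $U$ meets every cap of the cluster. A cluster is *tied* to a pair $e$ if each of its cells $(Q,N)$ satisfies $Q\cap e\neq\emptyset$ or $e\subseteq N$.

The base of a cell $(Q,N)$ is recovered as ${\downarrow}(Q\cup N)$.

**Definition 3.3.** A cell $(Q,N)$ present in $U$ is *leading* in $U$ if its base contains the base of every present cell whose cap meets $Q$. A leading cell is a *sink* of $U$ if no present cell $(Q',N')$ has $Q\prec Q'$ and $N'\cap Q\neq\emptyset$. The sink is *$e$-free* if $Q\cap e=\emptyset$ and $e\not\subseteq N$.

*Removing* the sink replaces $U$ by $U\setminus Q$. A set is *reachable* if it arises from $V$ by a sequence of such removals.

We use two operations.

- $cl(T)$ is obtained from $V$ by removing sinks whose caps miss $T$, for as long as possible.
- For a reachable $U$ and a pair $e\subseteq U$, the set $\nu_e(U)$ is obtained from $U$ by removing $e$-free sinks, for as long as possible.

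Consequence 4.1 shows that the order of removal is immaterial and that all members of $\mathcal L$ are reachable.

An *annotated lattice* consists of the quasi-order, the clusters and cells of an admissible lattice, and a set $K$ of *elements* $(e,R)$, where $e$ is a pair and $R\subseteq V\setminus e$.

### 3.2. Membership Algorithm

0. *Input:* an annotated lattice and a triplet $(X,Z,Y)$.
1. *Removal:* Compute $U=cl(XYZ)$.
2. *Construction:* Form the graph $J_U$ over $U$ in which a pair $e$ is an edge unless $(e,V\setminus\nu_e(U))\in K$.
3. *Testing:* Accept if and only if $Z$ separates $X$ from $Y$ in $J_U$.

Step 2 defines $J_U$ for every reachable $U$.

### 3.3. Annotation Algorithm

The *pruning* $F'$ of an admissible lattice $F$ is defined, for pairs $e\subseteq A\in\mathcal L$, by

$$e\text{ is an edge of }F'_A\iff e\text{ is an edge of }F_{{\downarrow}\nu_e(A)}.$$

0. *Input:* an admissible lattice $F$.
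1. *Pruning:* Prune repeatedly, recomputing the clusters each time, until a lattice $G$ with $G'=G$ is obtained.
2. *Output:* the quasi-order, the clusters and cells of $G$, and
$$K=\{(e,V\setminus\nu_e(A)):\ A\in\mathcal L,\ e\subseteq A\text{ is not an edge of }G_A\},$$
where $\nu_e$ refers to $G$.

### 3.4. Examples

Pruning changes nothing in the following three examples.

1. Take the vertex sets $ab$, $abc$, $abd$, $abcd$, carrying the cycle $a-c-b-d-a$ and its induced subgraphs. The elements with non-empty range are $(ab,c)$, $(ab,d)$ and $(ab,cd)$. These are the elements of Figure 14 of [6], which illustrates the open problem.

2. Take all subsets of $xyz$, with a triangle over $xyz$ and no other edges. The elements are $(xy,z)$, $(xz,y)$ and $(yz,x)$. These are the elements of the non-regular annotated graph in Figure 12 of [6].

3. Take the vertex sets $ab$, $abx$, $abcd$, $abcdx$. The first two graphs have no edges, the third has the edge $ad$, and the fourth has $ad$ and a clique on $abcx$. The caps $c$ and $x$ form a cluster with base $V$.

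   To test $(a,dx,b)$ we remove the sink $(c,abx)$ and obtain $U=abdx$. The only edge of $J_U$ is $ad$. The triplet is accepted, although none of the four graphs represents it.

## 4. Proofs

Throughout this section $F$ is admissible.

### 4.1. Cells and Sinks

**Observation 4.1.**

(i) Let $B\subseteq A$ be members of $\mathcal L$, and let $Q$ be a cap of $F_B$ lying in a top block of $A$. Then $Q$ is contained in a cap $\hat Q$ of $F_A$, and $N_B(Q)\subseteq N_A(\hat Q)$.

(ii) A cap $Q$ of $F_A$ is adjacent to at most one cap in each other top block. It belongs to a cluster with base $A$ exactly when it has a neighbour in every other top block. That cluster consists of $Q$ and the caps adjacent to it.

*Proof.* Part (i) follows from $F_B\subseteq F_A$. For (ii), the neighbours of $Q$ in other top blocks are lateral, and so pairwise adjacent. □

A cell is present in every set containing its support. It is present in $A\in\mathcal L$ exactly when its base lies in $A$. Call $U$ *closed* if it contains the support of every cell present in it.

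**Lemma 4.1.** *If $U$ is closed, the caps of its leading cells partition $U$. If $(Q,N)$ is leading and $(Q',N')$ is a present cell with $Q'\cap Q\neq\emptyset$, then $Q'\subseteq Q$ and $N'\subseteq N$.*

*Proof.* Let $q\in U$. The cap of $F_{{\downarrow}q}$ containing $q$ is a cluster by itself, so some present cell has $q$ in its cap. Let $A$ be the union of the bases of all such cells. The block of $q$ is a top block of $A$. Let $Q$ be the cap of $F_A$ containing $q$.

Any other top block $\gamma$ of $A$ is a top block of one of these bases. The corresponding cell has a neighbour in $\gamma$. This neighbour lies in $U$ by closedness, and in $N_A(Q)$ by Observation 4.1(i). By Observation 4.1(ii), $c(q)=(Q,N_A(Q))$ is therefore a present cell. Its base is the largest among present cells with $q$ in the cap.

If $q'\in Q$, the base of $c(q')$ contains $A$, so its cap contains $q$. Hence the two bases coincide and $c(q')=c(q)$. Thus the cells $c(q)$ are precisely the leading cells, and their caps partition $U$. The last assertion is Observation 4.1(i). □

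In particular, a leading cell whose cap lies in a top block of ${\downarrow}U$ is a sink.

**Lemma 4.2.** *Let $(Q,N)$ be a sink of a closed set $U$.*

*(i) If the support of a present cell meets $Q$, then some cap of its cluster is contained in $Q$.*

*(ii) The set $U\setminus Q$ is closed. Consequently all reachable sets are closed.*

*(iii) If $U'\subseteq U$ is closed and meets $Q$, then $U'$ has a sink $(Q',N')$ with $Q'\subseteq Q$ and $N'\subseteq N$.*

*Proof.* (i) By Lemma 4.1 it suffices to find a cap of the cluster meeting $Q$. Let the cell be $(Q',N')$; we may assume that some $q\in Q$ lies in $N'$. Since $(Q,N)$ is a sink, $q$ is a lateral neighbour of $Q'$.

Choose a top block $\gamma\succeq q$ of the base. It is not the block of $Q'$, so it contains a lateral neighbour $y$ of $Q'$. By admissibility, $q$ equals or is adjacent to $y$. Hence $q$ is in the support of the cluster's cell in $\gamma$. The sink condition excludes $q\prec\gamma$, so $q$ lies in the cap of that cell.

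(ii) A cluster present in $U\setminus Q$ has no cap inside $Q$. By (i), the supports of its cells miss $Q$.

(iii) Take the leading cell of $U'$ at a vertex of $Q\cap U'$. Every cell present in $U'$ is present in $U$. Thus Lemma 4.1 gives the inclusions, and the sink condition is inherited. □

**Consequence 4.1.** Let $U$ be reachable.

(i) $cl(T)$ is the least reachable set containing $T$. If $T\subseteq U$, it is also obtained by starting the removals from $U$.

(ii) $\nu_e(U)$ is the largest reachable subset of $U$ that contains $e$ and has no $e$-free sink. Hence $\nu_e$ is monotone, and $\nu_e(U')=\nu_e(U)$ for every reachable $U'$ with $\nu_e(U)\subseteq U'\subseteq U$.

(iii) $U\cap A$ is reachable for every $A\in\mathcal L$.

(iv) A cluster that is tied to $e\subseteq U$ and present in $U$ is present in $\nu_e(U)$.

*Proof.* (i) Let $U_0,U_1\supseteq T$ be reachable, and suppose that the cap of every sink of $U_0$ meets $T$. If $U_0\not\subseteq U_1$, consider the first removal on the way from $V$ to $U_1$ that affects $U_0$. By Lemma 4.2(iii), $U_0$ has a sink whose cap misses $U_1$, and hence misses $T$. This is a contradiction.

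(ii) By Lemma 4.2(iii), removing an $e$-free sink cannot affect a reachable subset that has no $e$-free sink.

(iii) A maximal vertex of $U\setminus A$ is maximal in $U$, so its leading cell is a sink. The cap of this sink misses $A$. Remove it and repeat.

(iv) If a cluster ceases to be present when $(Q,N)$ is removed, one of its cells $(Q',N')$ has $Q'\subseteq Q$ and $N'\subseteq N$. If the sink is $e$-free, that cluster is not tied to $e$. □

### 4.2. Soundness of Removal

In this subsection $H$ is a consistent family with $H_A\subseteq F_A$ for all $A\in\mathcal L$.

**Lemma 4.3.** *If $(Q,N)$ is a sink of a reachable set $U$, then all neighbours of $Q$ in $H_U$ belong to $N$.*

*Proof.* Put $A={\downarrow}U$. We use induction on $|A|$ and, for fixed $|A|$, on $|A\setminus U|$. It is enough to find a block $\gamma\subseteq A$ such that

$$Y=\{y\in U:\gamma\preceq y\}\ \text{ misses }Q\cup N\text{ and is not adjacent to }Q\text{ in }H_U.\tag{$*$}$$

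Indeed, $U\setminus Y$ is then reachable by Consequence 4.1(iii), has a smaller downward closure, and has $(Q,N)$ as a sink. By (C), $Q$ has the same neighbours in $H_U$ and $H_{U\setminus Y}$.

*Case 1: $Q$ lies in a top block of $A$, and $U=A$.* Let $\hat Q$ be the cap of $F_A$ containing $Q$. If $\hat Q$ belongs to a cluster with base $A$, its cell is $(Q,N)$, and the assertion follows from $H_A\subseteq F_A$. Otherwise some other top block contains no neighbour of $\hat Q$. That block satisfies $(*)$.

*Case 2: $Q$ lies in a top block of $A$, and $U\ne A$.* By Consequence 4.1(i), $U$ arises from a reachable $U^+\subseteq A$ by removing a sink $(R,N_R)$. Let $(Q^+,N^+)$ be the leading cell of $U^+$ with $Q\subseteq Q^+$ and $N\subseteq N^+$. It is a sink, and $Q^+\cap R=\emptyset$. The induction hypothesis applies to both of these sinks of $U^+$.

If $N^+\cap R=\emptyset$, then $(Q^+,N^+)$ is present in $U$ and equals $(Q,N)$. By (C), removing $R$ does not change the neighbours of $Q$, and we are done.

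Otherwise let $\gamma$ be the block of $R$, and define $Y$ as in $(*)$. By Lemma 4.2(i) and Observation 4.1(ii), $\gamma$ is a top block of the base of $(Q^+,N^+)$, and $N^+\cap\gamma\subseteq R$. Hence $Y$ misses $Q^+\cup N^+$. It also misses $N_R$, which contains no vertex in or above $\gamma$.

Thus $Y$ is not adjacent to $Q^+\cup R$ in $H_{U^+}$. By (C), it is not adjacent to $Q^+$ in $H_U$. So $(*)$ holds.

*Case 3: $Q\prec\gamma$ for a top block $\gamma$ of $A$.* Here $Y=U\cap\gamma$ is a union of caps of sinks, to which Case 1 or 2 applies. The neighbour sets of these sinks miss $Q$, because $(Q,N)$ is a sink. Also $\gamma$ misses $Q\cup N$. So $(*)$ holds. □

**Consequence 4.2.** For reachable $U$, a pair $e\subseteq U$ is an edge of $H_U$ if and only if it is an edge of $H_{\nu_e(U)}$.

*Proof.* When an $e$-free sink $(Q,N)$ is removed, one vertex of $e$ lies outside $Q\cup N$. Apply Lemma 4.3 and (C) to that vertex. □

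## 5. Annotation Algorithm: Further Proofs

### 5.1. Properties of Pruning

The lattice $F$ is still assumed to be admissible.

**Lemma 5.1.** *Let $q$ lie in a top block of $A\in\mathcal L$, let $e\ni q$ be an edge of $F'_A$, and put $B={\downarrow}\nu_e(A)$. Then the cap of $F_B$ containing $q$ belongs to a cluster with base $B$ that is tied to $e$.*

*Proof.* By definition, $e$ is an edge of $F_B$. Let $\gamma$ be a top block of $B$ not containing $q$. Then $\nu_e(A)$ has a sink with cap in $\gamma$, and this sink is not $e$-free.

By Observation 4.1(i), some cap of $F_B$ in $\gamma$ therefore either contains the other vertex of $e$ or has both vertices of $e$ as neighbours. In both cases it is adjacent to $q$. Now apply Observation 4.1(ii). □

**Lemma 5.2.** *$F'$ is an admissible lattice of graphs, $F'_A\subseteq F_A$ for all $A$, and $gr(F')=gr(F)$.*

*Proof.* The inclusions $F'_B\subseteq F'_A\subseteq F_A$, for $B\subseteq A$, follow from Consequence 4.1(ii). In particular $gr(F)\subseteq gr(F')$.

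Write $gr(F)=M(H)$. Let $e$ be an edge of $H_A$ and put $B={\downarrow}\nu_e(A)$. Since $\nu_e(B)=\nu_e(A)$, Consequence 4.2 makes $e$ an edge of $H_B\subseteq F_B$. Thus $H_A\subseteq F'_A$, and Claim 2.1(iii) gives $gr(F')\subseteq gr(F)$.

For admissibility, let $Q'$ be a cap of $F'_A$. With respect to $F$, choose a leading cell $(Q,N)$ of $A$ whose cap meets $Q'$, and let $A_0$ be its base. By Lemma 5.1 and the definition of a leading cell, every edge of $F'_A$ meeting $Q$ is an edge of $F_{A_0}$. Hence $Q'\subseteq Q$, and the neighbours of $Q'$ in $F'_A$ lie in $N$.

Let $e$ be a pair of lateral neighbours of $Q'$. It is an edge of $F_{A_0}$ by admissibility of $F$. Every other cap in the cluster of $(Q,N)$ contains a lateral neighbour of $Q$, which either belongs to $e$ or is adjacent to both vertices of $e$. So the cluster is tied to $e$. Consequence 4.1(iv) gives $A_0\subseteq{\downarrow}\nu_e(A)$, and $e$ is an edge of $F'_A$. □

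Thus the annotation algorithm terminates with an admissible $G$ such that $G'=G$ and $gr(G)=gr(F)$.

### 5.2. Properties of the Output

In this subsection cells, sinks and reachability refer to $G$.

**Lemma 5.3.** *Let $(Q,N)$ be a cell with base $A$, present in a reachable set $U$. Let $q\in Q$, and let $e\ni q$ be an edge of $G_A$.*

*(i) Some cluster that is tied to $e$ and present in $U$ has a cell with $q$ in its cap and $e$ in its support.*

*(ii) The pair $e$ is an edge of $J_U$.*

*Proof.* Since $G'=G$, Lemma 5.1 gives a cluster tied to $e$, with a base $B\subseteq A$ such that $e$ is an edge of $G_B$. The support of its cell at $q$ contains $e$ and lies in $Q\cup N\subseteq U$. This proves (i).

Suppose that $\nu_e(U)=\nu_e(A')$ with $A'\in\mathcal L$. By Consequence 4.1(iv), the cluster is present in $A'$. Hence $B\subseteq A'$, and $e$ is an edge of $G_{A'}$. Therefore $(e,V\setminus\nu_e(U))\notin K$. □

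**Lemma 5.4.** *Let $(Q,N)$ be a sink of a reachable set $U$, and let $R$ be the cap of a sink of $U\setminus Q$. If $R\cap N=\emptyset$, then $R$ is the cap of a sink of $U$.*

*Proof.* Take any cell present in $U$, with base $A$. Let $e=\{q,r\}$ be an edge of $G_A$ with $q$ in the cap of the cell and $r\in R$. We have $q\notin Q$, since otherwise Lemma 4.1 would give $r\in Q\cup N$. So $(Q,N)$ is $e$-free, and the cell supplied by Lemma 5.3(i) stays present in $U\setminus Q$.

Since $R$ is the cap of a sink of $U\setminus Q$, two things follow. First, if $q$ and $r$ share a block, then $q\in R$. As caps are connected, the cap of the leading cell of $U$ containing $R$ therefore equals $R$. Second, $r\prec q$ is impossible, so that leading cell is a sink. □

### 5.3. Main Results

**Theorem 5.1.** *Let $F$ be an admissible lattice of $m$ graphs with $|V|=n$. The annotation algorithm produces at most $mn$ cells and $mn^2$ elements. On its output, the membership algorithm accepts exactly the triplets of $gr(F)$. Both algorithms run in time polynomial in $m$ and $n$.*

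*Proof.* Each graph has at most $n$ caps and fewer than $n^2$ pairs. Every pruning round except the last deletes an edge, and each computation of $cl$ or $\nu_e$ takes at most $n$ removals. This gives the bounds.

*Accepted triplets belong to $gr(F)$.* Write $gr(F)=gr(G)=M(H)$. If a pair $e\subseteq U$ is not an edge of $J_U$, then $\nu_e(U)=\nu_e(A)$ for some $A$ such that $e$ is not an edge of $G_A$. By Consequence 4.2, applied to $G$, it is not an edge of $H_U$. So $H_U\subseteq J_U$, and $I(J_U)\subseteq gr(F)$.

*The accepted triplets form a graphoid.* We check the hypothesis of Observation 2.1 for $J(T)=J_{cl(T)}$. Let $w\in T$ and $U=cl(T)\ne cl(T\setminus w)$. By Consequence 4.1(i), $cl(T\setminus w)$ arises from $U$ by removing sinks $(Q_1,N_1),\dots,(Q_k,N_k)$ whose caps miss $T\setminus w$. Necessarily $w\in Q_1$.

Put $W_i=Q_1\cup\dots\cup Q_i$, and let $D_i$ be the set of neighbours of $W_i$ in $J_U$. We show by induction that

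$$W_i\text{ is connected in }J_U\quad\text{and}\quad N_1\cup\dots\cup N_i\subseteq W_i\cup D_i.\tag{$**$}$$

Note first what $(**)$ implies. For a pair $e\subseteq U\setminus W_i$ with $e\not\subseteq D_i$, the first $i$ sinks are $e$-free. Hence $J_U$ and $J_{U\setminus W_i}$ can differ only on pairs inside $D_i$.

For $i=1$, $(**)$ follows from Lemma 5.3(ii). Assume it for some $i<k$. The set $Q_{i+1}$ meets $D_i$. Otherwise it misses $N_1,\dots,N_i$, and $i$ applications of Lemma 5.4 make it the cap of a sink of $U$. This is impossible, because it misses $T$.

By Lemma 5.3(ii), in $J_{U\setminus W_i}$ the set $Q_{i+1}$ is connected and adjacent to each vertex of $N_{i+1}$. Any edge used here that is absent from $J_U$ has both ends in $D_i$, and can be replaced by a path through $W_i$. This proves $(**)$ for $i+1$. Observation 2.1 now applies with $W=W_k$.

*Every triplet of $gr(F)$ is accepted.* For $A\in\mathcal L$ we have $cl(A)=A$ and $J_A\subseteq G_A\subseteq F_A$. By Claim 2.1(iii), the graphoid of accepted triplets contains every $I(F_A)$. □

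The number $m$ can be exponential in $n$. Under the stronger hypothesis the dependence on $m$ disappears.

**Theorem 5.2.** *Let $F$ be strongly admissible, and let it be given by the quasi-order $\preceq$ and an oracle returning $F_A$ for $A\in\mathcal L$. Then membership in $gr(F)$ can be decided with time and number of oracle calls polynomial in $n=|V|$.*

*Proof.* *Step 1: for each cell $(Q,N)$ of $F$ with base $A_0$, the lattice $F'$ has a cluster with base $A_0$ tied to every pair in $N$.*

If $Q$ is the only cap of its cluster, every edge $e$ of $F_{A_0}$ meeting $Q$ has ${\downarrow}e=A_0$ and survives pruning. So the cell is unchanged.

Otherwise let the caps be $Q_1,\dots,Q_k$ with $k\ge2$. Put $C=\bigcup_jN_{A_0}(Q_j)$ and $P_l=C\cap Q_l$. We claim that every $x\in C\setminus Q_l$ has a neighbour in $P_l$.

- If $x\in N_{A_0}(Q_j)$ for some $j\ne l$, strong admissibility joins $x$ to a lateral neighbour of $Q_j$ in $Q_l$. This vertex lies in $P_l$.
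- If $x\in N_{A_0}(Q_l)$, choose $j\ne l$. When $x\in Q_j$, every neighbour of $x$ in $Q_l$ lies in $P_l$. When $x\notin Q_j$, the first case with $j$ and $l$ exchanged gives $x\in N_{A_0}(Q_j)$, and the first case applies.

It follows that the cluster is tied to every pair in $C$. By Consequence 4.1(iv), all edges of $F_{A_0}$ inside $C$ survive pruning. Each $P_l$ is a non-empty set of lateral neighbours of another cap, and so is a clique. The caps of $F'_{A_0}$ containing the sets $P_l$ form the required cluster.

*Step 2: one pruning round suffices.* Let $e$ be an edge of $F'_A$. Put $B={\downarrow}\nu_e(A)$, and let $B'$ be the corresponding set computed from $F'$.

Each top block of $B$ either meets $e$ or contains the cap of a sink $(Q,N)$ of $\nu_e(A)$ with $e\subseteq N$. In the first case the block lies in $B'$ trivially. In the second it does so by Step 1 and Consequence 4.1(iv), applied to $F'$. Thus $B\subseteq B'$.

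Since ${\downarrow}\nu_e(B)=B$, the pair $e$ is an edge of $F'_B\subseteq F'_{B'}$. Hence $F''=F'$, and $G=F'$.

*Step 3: sinks can be found on demand.* Consider any admissible lattice given by an oracle, and let $q$ lie in a top block of $A\in\mathcal L$. As long as the cap containing $q$ has no neighbour in some other top block, delete that block from $A$. By Observation 4.1, this ends with the cell $c(q,A)$ that has the largest base among cells with $q$ in the cap and base inside $A$.

In any $A\in\mathcal L$, the leading cell at $q$ is thus $c(q,A\setminus\{x:q\prec x\})$. Suppose now that a sink with cap $R$ in a block $\gamma$ is removed from a reachable set. Let $(Q,N)$ be another leading cell, with base $A$.

If $N\cap R=\emptyset$, this cell remains leading. Otherwise, as in Case 2 of Lemma 4.3, $\gamma$ is a top block of $A$ and $N\cap\gamma\subseteq R$. The cells at $q\in Q$ that remain present are then exactly those with base inside $A\setminus\gamma$. The new leading cell at $q$ is therefore $c(q,A\setminus\gamma)$.

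By Lemma 4.1, the sink condition need only be checked against leading cells. So $cl$ and $\nu_e$ are computable in polynomial time.

Applying Step 3 to $F$ yields a polynomial procedure for the graphs of $G=F'$. We then apply Step 3 to $G$ to run the membership algorithm. The set $K$ need not be listed. For $S=\nu_e(U)$, Consequence 4.1(ii) shows that $(e,V\setminus S)\in K$ exactly when $\nu_e({\downarrow}S)=S$ and $e$ is not an edge of $G_{{\downarrow}S}$. □

## 6. Discussion

### 6.1. Scope of the Representation

*An enlarged notion of annotation is necessary.* The closure in Example 2 contains the three marginal statements but no statement of the form $(x,z,y)$. A regular annotated graph in the sense of [6] would need both elements $(xy,z)$ and $(xz,y)$ to represent it. This contradicts property (R4) in [6, Lemma 4.1].

*Familiar models give strongly admissible lattices.* The moral graphs of the anterior sets of a chain graph [2] have no lateral neighbours. In the augmented graphs of the anterior sets of an ancestral graph [10], a cap either has no neighbours or is a single vertex at which all edges have arrowheads. In the latter case its neighbours are collider connected to each other, and so form a clique.

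*Lattices can be combined.* The edgewise intersection of two admissible lattices over the same $\mathcal L$ is admissible, because each of its caps lies in a cap of both lattices. By Claim 2.1(iii), its closure is the least graphoid containing the two closures. This gives, for a common $\mathcal L$, a combination of the kind sought in the third open problem of [6].

*The closure need not be probabilistically complete.* Add the edge $ab$ to the largest graph in Example 1. The membership algorithm then rejects $(a,cd,b)$. Yet a positive distribution satisfying the input statements has $p(abcd)=p(abc)p(abd)/p(ab)$. None of the three marginals needs a factor involving both $a$ and $b$, so the triplet holds.

Finally, some hypothesis on the graphs is needed in Theorem 5.1, unless P = PSPACE.

**Theorem 6.1.** *There is a sequence of lattices $F^{(n)}$, constructible in time polynomial in $n$, each consisting of four graphs over sets $V_1\cap V_2$, $V_1$, $V_2$, $V_1\cup V_2$, such that the following problem is PSPACE-hard: given $n$ in unary and a triplet, decide whether the triplet belongs to $gr(F^{(n)})$.*

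The lattice depends only on $n$. Hence, unless PSPACE $\subseteq$ P/poly, unrestricted lattices have no representation of polynomial size with a polynomial membership test, however long the representation takes to compute.

The same holds for every fixed finite distributive lattice that is not a chain. Its poset of blocks has two incomparable members. Use $V_1\setminus V_2$ and $V_2\setminus V_1$ for these, use an isolated vertex for each other block, and put $V_1\cap V_2$ into every graph.

### 6.2. Open Problems

1. Does Theorem 5.2 hold for all admissible lattices?
2. Does Theorem 5.1 hold if lateral neighbours are required to be adjacent only when they are comparable with each other?
3. Which admissible lattices have a closure that is induced by a probability distribution?

## 7. Proof of Theorem 6.1

We use a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [3]. Given a 3-CNF formula $\varphi$ and two of its solutions, it is PSPACE-complete to decide whether one can be turned into the other by flipping one variable at a time, passing only through solutions.

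By renaming literals we take the second solution to be the zero assignment. We also assume that each clause has three distinct variables. Tautologies can be dropped, and a short clause $C$ can be replaced by $(C\vee y)\wedge(C\vee\neg y)$ with $y$ new.

### 7.1. Switch Systems

A *switch system* has two disjoint sets of switches, called its *sides*. Each switch has a list of *conditions*, each of which is a pair of switches on the other side. A *state* gives each switch the value 0 or 1. A switch may be flipped when, in each of its conditions, the two switches have equal values. Flips are therefore reversible. A state is *resettable* if flips lead from it to the zero state.

**Lemma 7.1.** *There are switch systems $\Sigma_n$, constructible in time polynomial in $n$, for which deciding resettability of a given state is PSPACE-hard.*

*Proof.* For every clause $C=\ell_1\vee\ell_2\vee\ell_3$ on three distinct variables among $x_1,\dots,x_n$, take new variables $s_C$ and $y_C$. Let $\Phi_n$ be the conjunction of all the formulas

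$$(s_C\vee\ell_1\vee y_C)\wedge(\neg y_C\vee\ell_2\vee\ell_3).$$

Given $\varphi$ on $x_1,\dots,x_n$, fix $s_C=0$ if $C$ occurs in $\varphi$, and $s_C=1$ otherwise. The solutions of $\Phi_n$ then project onto those of $\varphi$.

A flip between solutions of $\varphi$ can be lifted by first adjusting each $y_C$. Use the value 0 if $s_C\vee\ell_1$ holds both before and after the flip, and 1 otherwise.

Side 1 of $\Sigma_n$ consists of the variables of $\Phi_n$ and two *references* $o_1,z_1$. Side 2 consists of references $o_2,z_2$ and of *locks*. For every clause of $\Phi_n$ and every variable $t$ in it there are two locks $g,g'$, one guarding each of the other two literals. The lock $g$ is *engaged* at value 1, and $g'$ is engaged at value 0. The conditions are as follows.

- The variable $t$ has the condition $\{g,g'\}$ for each such couple of locks.
- A lock guarding a literal $v$ has the condition $\{v,o_1\}$. A lock guarding $\neg v$ has the condition $\{v,z_1\}$.
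- For each lock guarding $v$ or $\neg v$, the variable $v$ has a condition pairing that lock with $z_2$ if it is engaged at 1, and with $o_2$ if it is engaged at 0.
- The switches $o_1$, $z_1$ and all $s_C$ have the condition $\{o_2,z_2\}$.
- The switch $z_2$ has the condition $\{o_1,z_1\}$, and $o_2$ has the conditions $\{x_i,z_1\}$ for all $i$.

Start with the given solution of $\varphi$, extended to $\Phi_n$. Let no lock be engaged, and set $o_1=o_2=1$ and $z_1=z_2=0$.

While the references keep these values, the $s_C$ are frozen and every engaged lock guards a true literal. A variable can flip only when each of its clauses has an engaged lock on another literal. So $\Phi_n$ stays true. Conversely, a flip of an $x_i$ or $y_C$ between solutions can be performed by engaging one suitable lock per clause, flipping, and disengaging the locks.

The first reference to flip must be $o_2$, and this requires all $x_i=0$. Hence, if the state is resettable, the given solution is connected to zero.

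Conversely, once all $x_i=0$, flip $o_2$ to 0. Now $o_1$ and $z_1$ may flip freely, so each lock in turn can be set to 0. Side 2 is then zero, and every switch on side 1 can be set to 0. □

### 7.2. The Four Graphs

Fix a switch system. Replace its switches $\sigma$ by disjoint non-empty vertex sets $K_\sigma$. For each condition $\{\tau,\tau'\}$ of each switch $\sigma$, reserve vertices $p\in K_\sigma$, $r\in K_\tau$ and $r'\in K_{\tau'}$, used for no other condition.

Let $S_i$ be the union of the sets on side $i$. Add vertices $h_1,h_2$, and put

$$V_0=\{h_1,h_2\},\qquad V_i=V_0\cup S_i\quad(i=1,2),\qquad V=V_1\cup V_2.$$

The graph $F_V$ consists of the edge $h_1h_2$, a clique on $K_\sigma\cup\{h_{3-i}\}$ for each $\sigma$ on side $i$, and the path $r-p-r'$ for each condition. The graphs $F_{V_1}$ and $F_{V_2}$ are induced subgraphs of $F_V$, and $F_{V_0}$ has no edge.

For a state $\alpha$, let $Z_\alpha$ be the union of the sets $K_\sigma$ with $\alpha(\sigma)=1$.

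**Lemma 7.2.** *If $\alpha$ is resettable, then $(h_1,Z_\alpha,h_2)\in gr(F)$.*

*Proof.* Write $gr(F)=M(H)$. The assertion holds for the zero state, so it suffices to show that a permitted flip does not affect it. By symmetry and reversibility, let $\sigma$ be a flippable switch on side 1 with $\alpha(\sigma)=1$. Put $T=V_0\cup Z_\alpha$.

Take $q\in K_\sigma$, and let $P$ be the union of the sets $K_\tau$ on side 2 that are adjacent to $q$ in $F_V$. There are at most two such sets, and if there are two they form a condition of $\sigma$. Hence $P\subseteq T$ or $P\cap T=\emptyset$.

If $P\subseteq T$, the neighbours of $q$ in $H_V$ lie in $K_\sigma\cup P\cup\{h_2\}\subseteq T$. By (C), they are also its neighbours in $H_T$.

If $P\cap T=\emptyset$, note that $S_2\setminus P$ is not adjacent to $P\cup\{q\}$ in $H_V$. By (C), it is not adjacent to $q$ in $H_{V\setminus P}$. So $q$ has the same neighbours in $H_{V\setminus P}$ as in $H_{V_1}$. These lie in $K_\sigma\cup\{h_2\}\subseteq T$, and are therefore its neighbours in $H_T$.

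In both cases $q$ is not adjacent to $h_1$ in $H_T$. By (C), $h_1h_2$ is an edge of $H_T$ exactly when it is an edge of $H_{T\setminus K_\sigma}$. □

**Lemma 7.3.** *If $\alpha$ is not resettable, then $(h_1,Z_\alpha,h_2)\notin gr(F)$.*

*Proof.* We construct a graphoid that contains $gr(F)$ and omits the triplet.

Consider a condition $\kappa=\{\tau,\tau'\}$ of a switch $\sigma$ on side $i$, with its vertices $p,r,r'$. For $T\subseteq V$, obtain $U(T)$ from $V$ by deleting those of $K_\sigma,K_\tau,K_{\tau'}$ that miss $T$. Let $J(T)$ be the graph over $U(T)$ with the following edges:

- a clique on each of the three sets that remains;
- those edges of the cycle $h_i-r-p-r'-h_i$ whose ends remain;
- the edge $h_ip$, if $K_\sigma$ and exactly one of $K_\tau,K_{\tau'}$ remain.

Deleting one of the three sets changes no remaining pair, except that deleting $K_\tau$ or $K_{\tau'}$ may change $h_ip$. Both ends of that pair are then neighbours of the deleted set. By Observation 2.1, $H^\kappa_T=J(T)^T$ is consistent. For $A\in\{V_0,V_1,V_2,V\}$, every edge of $J(A)$ is an edge of $F_A$, so $H^\kappa_A\subseteq F_A$.

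Let $\alpha_T$ be the state in which $\sigma$ has value 1 exactly when $T$ meets $K_\sigma$. Define $H_T$ as the union of:

- the graphs $H^\kappa_T$, over all conditions of all switches;
- all edges inside $T$ between $h_{3-i}$ and $S_i$, for $i=1,2$;
- the edge $h_1h_2$, if $V_0\subseteq T$ and $\alpha_T$ is not resettable.

A union of consistent families is consistent, so only the pair $h_1h_2$ needs checking. Suppose that $V_0\subseteq T\setminus w$ and that exactly one of $\alpha_T$ and $\alpha_{T\setminus w}$ is resettable. Then $T\cap K_\sigma=\{w\}$ for some switch $\sigma$, say on side $i$, and some condition $\kappa$ of $\sigma$ fails in $\alpha_T$.

For this condition $h_ip$ is an edge of $J(T)$. Since $w=p$, or $p\notin T$ is adjacent to $w$, the pair $h_iw$ is an edge of $H^\kappa_T$. The vertex $w$ is also adjacent to $h_{3-i}$. Thus the pair $h_1h_2$ changes only when $w$ is adjacent to both of its vertices, and $H$ is consistent.

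The zero state is resettable, so $H_{V_0}$ has no edge. Hence $H_A\subseteq F_A$ for all four sets, and $gr(F)\subseteq M(H)$ by Claim 2.1. By construction, $M(H)$ omits $(h_1,Z_\alpha,h_2)$. □

Taking $F^{(n)}$ to be the lattice built from $\Sigma_n$, Lemmas 7.1–7.3 prove Theorem 6.1.
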